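# Teacher Brings Kernel Learners to the Entropy Limit by Deleting Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, a learner needs about $1/\epsilon^2$ examples per degree of freedom to reach accuracy $\epsilon$. We show that this factor disappears if a teacher who knows the target function may delete items from the $iid$ training set. The result covers regularized risk minimization with any bounded kernel, any input distribution and any smooth, strongly convex loss. For regular kernels the required training set size is, up to logarithms, the metric entropy of the target class, and no learner and teacher can do with less. For Sobolev kernels we remove the logarithms with a teacher that runs in time $O(n\log n)$. It improves the minimax rate $n^{-s/(2s+d)}$ to $n^{-s/d}$, which is optimal.

## 1 Introduction

A kernel machine is about to be trained on $n$ noisy observations of a function $f^*$. A teacher who knows $f^*$ may strike out observations beforehand, but may not add, edit or reweight any. How accurate can the machine become?

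Ma, Nowak, Rigollet, Zhang and Zhu [1] introduced this model and named the resulting improvement super teaching. They proved it for a Gaussian mean and for a threshold on the line. For general regularized learners they gave an integer program, and left both guarantees and fast algorithms open. They also described the task as a coding problem with the learner as decoder. That view suggests a limit. The teacher makes $n$ binary decisions, so at best she can match an optimal $n$-bit code for the target class. We ask whether an ordinary nonparametric learner can be driven to this limit.

The answer matters for data curation, where it tells us how much selection alone can achieve. It also matters for security. Our results do not require $f^*$ to be the function that generated the labels, so they show how precisely a curator can steer a model using only genuine data.

A simple example indicates what to expect. Let $f^*$ be Lipschitz on $[0,1]$, let the noise be Gaussian, and let the learner average the labels in each of $m$ bins. On the whole sample the best $m$ gives error $n^{-1/3}$. But the subset sums of the noise in a bin come exponentially close to zero [6]. The teacher therefore needs only about $\ln n$ items per bin, and the error falls to about $(\ln n)/n$.

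A kernel machine has no separate bins. Each item moves infinitely many coordinates, and the teacher must control almost as many coordinates as there are items. We prove that she can. The table lists the resulting $L^2$ errors under Gaussian noise. The class $\mathcal F_K$ is defined in Section 2.

| Kernel; targets | Best learner, no teacher | Kernel learner, with teacher | Limit for any learner and teacher |
|---|---|---|---|
| Sobolev; $s$-Hölder ball | $n^{-s/(2s+d)}$ [4] | $n^{-s/d}$ | $n^{-s/d}$ |
| periodic Gaussian; $\mathcal F_K$ | at least $n^{-1/2}$ | $e^{-c(n/\ln^3n)^{2/(d+2)}}$ | $e^{-Cn^{2/(d+2)}}$ |
| any bounded kernel; $\mathcal F_K$ | at least $n^{-1/2}$ | at most $(\ln^3n)/n$ | depends on $K$ |

These errors can be far below the smallest noise value in the sample, which is about $1/n$. The teacher achieves them by choosing noisy items whose effects cancel.

## 2 Formal Definition of the Teaching Problem

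Let $K$ be a measurable positive semidefinite kernel on $\mathbb X$ with $K(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, assumed separable, and write $K_x=K(\cdot,x)$. The training set $S$ consists of $n$ $iid$ items $(x_i,y_i)$ whose inputs have law $p_{\mathbb X}$. We write $\|\cdot\|$ for the norm of $L^2(p_{\mathbb X})$, and $\|\cdot\|_K$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$.

The learner is the kernel version of the regularized learner in [1]:
$$A(T)=\operatorname*{argmin}_{f\in\mathcal H}\ \sum_{(x,y)\in T}\ell(f(x),y)+\frac\lambda2\|f\|_K^2.\tag{1}$$
The target is a function $f^*\in L^2(p_{\mathbb X})$ and the risk is $R(f)=\|f-f^*\|$. A teacher knows $f^*$, $A$ and the law of the data, and selects $B(S)\subset S$. The optimal teacher minimizes $R(A(T))$ over $T\subset S$.

The *residual* of an item is $\xi=-\ell'(f^*(x),y)$, where primes are derivatives in the first argument. We assume that for some $a\in(0,\frac12]$:

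- **(A1)** $a\le\ell''\le1/a$ everywhere.
- **(A2)** Given $x$, the law of $\xi$ is at least $a$ times Lebesgue measure on $[-1,1]$.

For kernel ridge regression, $\ell(t,y)=(t-y)^2/2$ and $\xi=y-f^*(x)$. Assumption (A2) allows biased, heavy-tailed and contaminated labels. Any other interval around zero reduces to $[-1,1]$ by rescaling $\ell$ and $\lambda$ together.

By (A2), the teacher can use rejection sampling to keep each item with overall probability $2a$, so that the kept pairs $(x,\xi)$ are $iid$ with law
$$\nu_0=p_{\mathbb X}\otimes\mathrm{Unif}[-1,1].$$

Write $Ku=\int K_x\,u(x)\,dp_{\mathbb X}(x)$, and let $\mathcal F_K=\{Ku:\|u\|_\infty\le1\}$.

**Definition 1.** For $t,\epsilon>0$ let
$$\mathrm{df}(t)=\sup\{f(x)^2:\ x\in\mathbb X,\ \|f\|^2+t\|f\|_K^2\le1\},\qquad H(\epsilon)=\int_\epsilon^\infty\mathrm{df}(t)\,\frac{dt}t.$$

Here $\mathrm{df}(t)$ is the usual maximal ridge leverage [18], and $H$ is a worst-input form of the information gain [24]. Since $\mathrm{df}(t)\le1/t$, we always have $H(\epsilon)\le1/\epsilon$.

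We address three questions. How large must $S$ be to teach (1) (Section 3)? Could another learner be taught from fewer items (Section 4)? Can the subset be found quickly (Section 5)? Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3 Analysis on Super Teaching for General Kernel Learners

Our first main result says that about $H(\epsilon)$ items suffice.

**Theorem 1.** *There are an absolute constant $c$ and a constant $C=C(a)$ such that for every $\delta\in(0,1)$ there is $N(a,\delta)$ with the following property. Let $n\ge N(a,\delta)$, assume (A1) and (A2), and put $U=n/(4\lambda\ln^2n)$. If*
$$H(\epsilon)\le\frac{cn}{\ln^3n}\qquad\text{and}\qquad\epsilon U\le1,$$
*then the optimal teacher satisfies*
$$\mathbf P\Big[R(A(B(S)))\le C\Big(\epsilon U+\inf_{\|u\|_\infty\le U}\|f^*-Ku\|\Big)\Big]>1-\delta.$$

No constant depends on the kernel or on $p_{\mathbb X}$. With $U=1$, every $f^*\in\mathcal F_K$ is taught to accuracy $C\epsilon$, and $\epsilon=O(\ln^3n/n)$ is always admissible. Larger $U$ covers rougher targets.

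The proof has three steps. We reduce teaching to a subset sum problem in $\mathcal H$. We show that an $iid$ sample contains an outcome of any random construction that is sufficiently spread out. We then give a spread-out random construction that solves the subset sum problem.

**Lemma 2.** *For $T\subset S$ let $g_T=\lambda^{-1}\sum_{T}\xi_iK_{x_i}$ and $e=A(T)-g_T$. Then*
$$2\lambda\|e\|_K^2+a\sum_Te(x_i)^2\le\frac1a\sum_T(g_T-f^*)(x_i)^2.$$

*Proof.* Let $\hat f=A(T)$ and $\Delta=g_T-f^*$. Optimality gives $\lambda\hat f=-\sum_T\ell'(\hat f(x_i),y_i)K_{x_i}$. By (A1),
$$\ell'(\hat f(x_i),y_i)=-\xi_i+a_i(e+\Delta)(x_i)\quad\text{for some }a_i\in[a,1/a].$$
Hence $\lambda e=-\sum_Ta_i(e+\Delta)(x_i)K_{x_i}$. Taking the inner product with $e$ gives
$$\lambda\|e\|_K^2+\sum_Ta_ie(x_i)^2=-\sum_Ta_i\Delta(x_i)e(x_i)\le\frac12\sum_Ta_i\big(\Delta(x_i)^2+e(x_i)^2\big).$$
Rearranging proves the claim. ∎

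Call the law of an $m$-tuple of pairs $(x,\xi)$ *$L$-spread* if its marginal on each nonempty set $J$ of positions has density at most $L^{|J|}$ with respect to $\nu_0^J$. We use the following theorem of Frankston, Kahn, Narayanan and Park [7].

> There are absolute constants $C_0,m_0$ with this property. Let $m\ge m_0$, and let $\mathcal A$ be a random $m$-subset of an $M$-element set with $\mathbf P[I\subset\mathcal A]\le q^{|I|}$ for all $I$. Then a uniformly random subset of size $\lceil C_0qM\ln m\rceil\le M$ contains a possible value of $\mathcal A$ with probability at least $3/4$.

**Lemma 3.** *Let $m\ge m_0$, and let a set $\mathcal G$ of $m$-tuples have probability one under an $L$-spread law. With probability at least $1/2$, an $iid$ sample from $\nu_0$ of size $\lceil8C_0Lm\ln m\rceil$ contains $m$ distinct items that, in some order, form a tuple in $\mathcal G$.*

*Proof.* Choose a density $\rho\le L^m$ of the law that vanishes outside $\mathcal G$. Draw $z_1,\dots,z_M$ $iid$ from $\nu_0$. Give each tuple of distinct indices the weight $\rho(z_{i_1},\dots,z_{i_m})/(M)_m$, where $(M)_j=M(M-1)\cdots(M-j+1)$.

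Prescribe the indices at $j\ge0$ of the positions. The tuples with these indices have total weight $W/(M)_j$, where $W$ is the average of $\rho$ over all completions. Given the prescribed points, the mean of $W$ is a marginal density, so it is almost surely at most $L^j$. For $j=0$ the mean is $1$.

Changing any other point changes $W$ by at most $mL^m/(M-m)$. There are only polynomially many prescriptions as $M\to\infty$ with $m,L$ fixed. By McDiarmid's inequality, with probability tending to one, every such $W$ is within $1/2$ of its conditional mean.

On that event, normalize the weights and let $\mathcal A$ be the index set of a tuple drawn from them. A set $I$ of $j\ge1$ indices can be placed in at most $m^j$ ways, so for $M\ge2m$,
$$\mathbf P[I\subset\mathcal A]\le4(Lm)^j/(M)_j\le(8Lm/M)^j.$$
Apply the quoted theorem with $q=8Lm/M$. The points indexed by an independent uniformly random subset form an $iid$ sample. Letting $M\to\infty$ proves the lemma. ∎

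We now construct the ideal training set. One half carries the signal. The other half has correlated Gaussian residuals that cancel the fluctuation of the first half. Write $\|f\|_\epsilon^2=\|f\|^2+\epsilon\|f\|_K^2$.

**Lemma 4.** *There are absolute constants $c_0,k_0$ with the following property. Let $k\ge k_0$ and $H(\epsilon)\le c_0k/\ln k$. Let $\|v\|_\infty\le\frac12$ and $w\in L^2(p_{\mathbb X})$. Then there is a $16\sqrt{\ln k}$-spread law on $2k$-tuples $T$ under which, almost surely,*

1. $\big|\frac1{2k}\sum_Tf(x)^2-\|f\|^2\big|\le\frac12\|f\|_\epsilon^2$ *for all $f\in\mathcal H$;*
2. $\big\|\frac1k\sum_T\xi K_x-Kv\big\|_\epsilon\le7\epsilon$;
3. $\sum_Tw(x)^2\le40k\|w\|^2$.

*Proof.* Put $\bar H=c_0k/\ln k$. Define
$$\Sigma=\mathbf E[K_x\otimes K_x],\qquad\phi(x)=\epsilon^{-1}(\Sigma+\epsilon)^{1/2}K_x,\qquad\Lambda=\mathbf E[\phi\otimes\phi]=\epsilon^{-2}\Sigma(\Sigma+\epsilon).$$
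Then $\|f\|_\epsilon=\|(\Sigma+\epsilon)^{1/2}f\|_K$ and $\mathrm{df}(t)=\sup_x\langle K_x,(\Sigma+t)^{-1}K_x\rangle$. For $\mu>0$, and by continuity for $\mu=0$,
$$\int_0^1\frac{(\mu+\epsilon)\,dt}{\epsilon^2+t\mu(\mu+\epsilon)}=\frac1\mu\ln\Big(1+\frac\mu\epsilon+\frac{\mu^2}{\epsilon^2}\Big)\le\frac2\mu\ln\Big(1+\frac\mu\epsilon\Big)=2\int_\epsilon^\infty\frac{dt}{t(\mu+t)}.$$
Applying this to the spectrum of $\Sigma$ gives, for every $x$,
$$\langle\phi(x),(I+\Lambda)^{-1}\phi(x)\rangle\le\int_0^1\langle\phi(x),(I+t\Lambda)^{-1}\phi(x)\rangle\,dt\le2\bar H.\tag{2}$$

*Construction.* Draw $x'_1,\dots,x'_k,x_1,\dots,x_k$ $iid$ from $p_{\mathbb X}$. Let $\xi'_l$ be $v(x'_l)$ plus an independent $\mathrm{Unif}[-\frac12,\frac12]$ variable. Each pair $(x'_l,\xi'_l)$ has density at most $2$ with respect to $\nu_0$, and $\mathbf E[\xi'_lK_{x'_l}]=Kv$. Put
$$\zeta=k^{-1/2}\sum_l\big(\xi'_l\phi(x'_l)-\mathbf E[\xi'_l\phi(x'_l)]\big).$$
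Let $V:\mathbb R^k\to\mathcal H$ have columns $k^{-1/2}\phi(x_i)$, and let $\hat\Lambda=VV^*$. Given everything so far, draw the remaining residuals as
$$\xi\sim\mathcal N\big(b,\ \tau^2(I+V^*V)^{-1}\big),\qquad b=-V^*(I+\hat\Lambda)^{-1}\zeta,\qquad\tau=\frac1{4\sqrt{\ln k}}.$$

*Property 1.* We use an inequality of Rudelson and Vershynin [8, Theorem 3.1]. If $Y_i$ are $iid$ vectors of norm at most $M$ with $\|\mathbf E\,Y\otimes Y\|_{\rm op}\le1$, then
$$\mathbf E\Big\|\frac1k\sum_{i\le k}Y_i\otimes Y_i-\mathbf E\,Y\otimes Y\Big\|_{\rm op}\le CM\sqrt{(\ln k)/k}$$
whenever the right side is below $1$. The bound is dimension-free, so it extends to $\mathcal H$ by finite-rank projections.

Take $Y=(I+\Lambda)^{-1/2}\phi(x)$. By (2) we may take $M^2=2\bar H$. For small $c_0$, with probability at least $19/20$,
$$-\tfrac12(I+\Lambda)\preceq\hat\Lambda-\Lambda\preceq\tfrac12(I+\Lambda).\tag{3}$$
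The same holds for the inputs $x'_l$. Evaluate both statements at $h=\epsilon(\Sigma+\epsilon)^{-1/2}f$. Since $\langle h,\phi(x)\rangle=f(x)$ and $\|h\|_K^2\le\epsilon\|f\|_K^2$, property 1 follows. Note also that (3) implies
$$I+t\hat\Lambda\succeq\tfrac12(I+t\Lambda)\qquad(0\le t\le1).\tag{4}$$

*Properties 2 and 3.* Condition on inputs $x_1,\dots,x_k$ that satisfy (3). We have $V\xi+\zeta=(I+\hat\Lambda)^{-1}\zeta+V(\xi-b)$. By (2) and (4),
$$\mathbf E\|V\xi+\zeta\|_K^2\le2\,\mathbf E\langle\zeta,(I+\Lambda)^{-1}\zeta\rangle+\tau^2\operatorname{tr}\big[V^*V(I+V^*V)^{-1}\big]\le4\bar H+k\le2k.$$
The left side of property 2 equals $\epsilon k^{-1/2}\|V\xi+\zeta\|_K$. By Markov's inequality, property 2 fails with conditional probability at most $1/20$. Property 3 fails with unconditional probability at most $1/20$, again by Markov's inequality.

*The residuals lie in $[-1,1]$.* Keep the same conditioning, and let $h_i=(I+\hat\Lambda)^{-1}\phi(x_i)$. Then $-b_i$ is the centered average of the $k$ $iid$ variables $\xi'_l\langle h_i,\phi(x'_l)\rangle$. By (2), (4) and Cauchy–Schwarz, these variables are bounded by $4\bar H$. Their second moment is at most
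$$\langle h_i,\Lambda h_i\rangle\le2\langle h_i,(I+\hat\Lambda)h_i\rangle\le8\bar H.$$
Bernstein's inequality gives $\mathbf P[|b_i|>\frac12]\le2e^{-ck/\bar H}\le2k^{-2}$ for small $c_0$. Also $\xi_i-b_i$ is a centered Gaussian with variance at most $\tau^2$, so $\mathbf P[|\xi_i-b_i|>\frac12]\le2k^{-2}$.

Let $\mathcal G$ be the event that (3) and properties 1–3 hold and all $|\xi_i|\le1$. Its complement has probability at most $\frac4{20}+\frac4k\le\frac12$. Our law is the construction conditioned on $\mathcal G$.

*Spread.* Any positive definite matrix $X$ and index set $J$ satisfy
$$\ln\det X_{JJ}\ge\sum_{i\in J}(\ln X)_{ii}.\tag{5}$$
To see this, sum Jensen's inequality $\ln(z^\top Xz)\ge z^\top(\ln X)z$ over an orthonormal eigenbasis of $X_{JJ}$, padded with zeros.

Next, $\ln(I+V^*V)=\int_0^1V^*(I+t\hat\Lambda)^{-1}V\,dt$. When (3) holds, (2) and (4) give
$$\big(\ln(I+V^*V)\big)_{ii}\le4\bar H/k\le1.$$
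Apply (5) to $X=(I+V^*V)^{-1}$. The conditional covariance of $\xi_J$ has determinant at least $(\tau^2/e)^{|J|}$, so its conditional Lebesgue density is at most $\tau^{-|J|}$.

Now take any positions $J'$ in the first half and $J$ in the second, not both empty. The law restricted to $\mathcal G$ has marginal density at most $2^{|J'|}(2/\tau)^{|J|}$ with respect to the product of $\nu_0$. Dividing by $\mathbf P[\mathcal G]\ge\frac12$ leaves at most $(4/\tau)^{|J'|+|J|}$. ∎

**Proof of Theorem 1.** Let $k=\lfloor n/\ln^2n\rfloor$. For large $n$ and $c=c_0/2$ we have $H(\epsilon)\le c_0k/\ln k$. Fix $u$ with $\|u\|_\infty\le U$ that attains the infimum to within $\epsilon U$. Apply Lemma 4 with $v=\lambda u/k$, which satisfies $\|v\|_\infty\le\frac12$, and with $w=f^*-Ku$.

With probability $1-e^{-\Omega(an)}$, rejection sampling leaves at least $an$ items. The sample size required by Lemma 3 is $O(k\ln^{3/2}k)=O(n/\sqrt{\ln n})$. We can therefore make $\Omega(a\sqrt{\ln n})$ independent attempts. For $n\ge N(a,\delta)$, with probability greater than $1-\delta$, some $T\subset S$ has properties 1–3.

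Put $\eta=\epsilon U+\|w\|$. Since $k/\lambda\le4U$, property 2 gives $\|g_T-Ku\|_\epsilon\le28\epsilon U$. Together with properties 1 and 3, this yields
$$\|g_T-f^*\|^2+\frac1{2k}\sum_T(g_T-f^*)(x_i)^2\le C\eta^2.$$
Property 1 and Lemma 2 then give
$$\tfrac12\|e\|_\epsilon^2\le\frac1{2k}\sum_Te(x_i)^2+\epsilon\|e\|_K^2\le C(1+\epsilon k/\lambda)\eta^2\le C\eta^2.$$
Hence $R(A(T))\le\|e\|+\|g_T-f^*\|\le C\eta$. ∎

## 4 Analysis on the Limit of Super Teaching

In this section $y=f^*(x)+\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed. Let $\mathrm{Ent}(\mathcal F,\epsilon)$ be the logarithm of the largest size of a subset of $\mathcal F$ with pairwise distances at least $\epsilon$.

Call $(K,p_{\mathbb X})$ *$b$-regular* if $K(x,x')=\sum_j\mu_je_j(x)e_j(x')$ pointwise, with $e_j$ orthonormal in $L^2(p_{\mathbb X})$ and $\mu_1\ge\mu_2\ge\dots>0$, and if for all $m\ge1$,
$$\sup_x\sum_{j\le m}e_j(x)^2\le bm,\qquad\sum_{j>m}\mu_j\le bm\,\mu_{m+1}.\tag{6}$$
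The first condition holds with $b=2$ for every continuous translation-invariant kernel on a torus with uniform inputs. The second holds, for instance, if $\mu_j\asymp j^{-\beta}$ with $\beta>1$.

A general learner is any measurable map from finite multisets of items to $L^2(p_{\mathbb X})$. Say that it is *$(n,\epsilon)$-teachable on $\mathcal F$* if, for every $f^*\in\mathcal F$, with probability at least $1/2$ some subset of $S$ gives risk below $\epsilon$.

Let $n^*(\epsilon)$ be the least $n$ for which some learner is $(n,\epsilon)$-teachable on $\mathcal F_K$. Define $n_K(\epsilon)$ in the same way, but allow only kernel ridge regression, with $\lambda$ independent of $f^*$.

**Theorem 5.** *Let $(K,p_{\mathbb X})$ be $b$-regular. There are $c,C$ depending only on $b$ and $\sigma$ such that for all small $\epsilon$,*
$$c\,\mathrm{Ent}(\mathcal F_K,2\epsilon)\ \le\ n^*(\epsilon)\ \le\ n_K(\epsilon)\ \le\ C\,\mathrm{Ent}(\mathcal F_K,c\epsilon)\,\ln^3\mathrm{Ent}(\mathcal F_K,c\epsilon).$$

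Kernel ridge regression is thus nearly as good a decoder as any learner designed jointly with the teacher. Without a teacher, a class with polynomially growing entropy requires order $\mathrm{Ent}/\epsilon^2$ items [5].

We begin with the lower bound, which holds for any class.

**Proposition 6.** *Suppose all functions in $\mathcal F$ are bounded by $1$. If some learner is $(n,\epsilon)$-teachable on $\mathcal F$, then*
$$n(\ln2+\sigma^{-2})\ge\mathrm{Ent}(\mathcal F,2\epsilon)-\ln4.$$

*Proof.* Let $f_1,\dots,f_M$ be $2\epsilon$-separated. Let $E_j$ be the set of samples having a subset on which the learner's output is at distance less than $\epsilon$ from $f_j$. A sample lies in at most $2^n$ of the $E_j$. So under the law $\mathbf P_0$ with regression function zero, some $j$ has $\mathbf P_0[E_j]\le2^n/M$.

The likelihood ratio $d\mathbf P_{f_j}/d\mathbf P_0$ has second moment $(\mathbf E\,e^{f_j(x)^2/\sigma^2})^n\le e^{n/\sigma^2}$. By Cauchy–Schwarz,
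$$\tfrac14\le\mathbf P_{f_j}[E_j]^2\le e^{n/\sigma^2}2^n/M.\qquad∎$$

Next we compare $H$ with the entropy.

**Lemma 7.** *Assume the first condition in (6), and let $c_b=\sqrt{2/(\pi eb)}$. Then*
$$H(\epsilon)\le b\sum_j\ln(1+\mu_j/\epsilon),\qquad\mathrm{Ent}(\mathcal F_K,c_b\epsilon)\ge\sum_{j:\,\mu_j>\epsilon}\ln(\mu_j/\epsilon).$$

*Proof.* Summation by parts gives
$$\mathrm{df}(t)=\sup_x\sum_j\frac{\mu_je_j(x)^2}{\mu_j+t}\le b\sum_j\frac{\mu_j}{\mu_j+t}.$$
Integrating proves the first bound.

For the second, let $m=\#\{j:\mu_j>\epsilon\}$ and $\mathbf e=(e_1,\dots,e_m)$. Let $X$ be the matrix whose columns are the values of $\mathbf e$ at $m$ independent inputs. By Vitale's formula for the volume of a zonoid [9], the set $\{\mathbf E[u(x)\mathbf e(x)]:\|u\|_\infty\le1\}$ has volume $2^m\mathbf E|\det X|/m!$.

Orthonormality gives $\mathbf E(\det X)^2=m!$, and Hadamard's inequality gives $|\det X|\le(bm)^{m/2}$. So this volume is at least $(4/(bm))^{m/2}$. The projection of $\mathcal F_K$ onto $e_1,\dots,e_m$ therefore has volume at least $(4/(bm))^{m/2}\prod_{j\le m}\mu_j$.

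A maximal $c_b\epsilon$-separated set is also a $c_b\epsilon$-cover. A ball of that radius in $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}(c_b\epsilon)^m$. Comparing volumes proves the bound. ∎

**Proof of Theorem 5.** By Lemma 7 the entropy tends to infinity as $\epsilon\to0$, so Proposition 6 gives the lower bound.

For the upper bound let $m=\#\{j:\mu_j\ge3\epsilon\}$, which is positive for small $\epsilon$. The second condition in (6) gives
$$\sum_j\ln(1+\mu_j/\epsilon)\le2\sum_{j\le m}\ln(\mu_j/\epsilon)+3bm\le(2+3b)\sum_{j\le m}\ln(\mu_j/\epsilon).$$
Thus $H(\epsilon)\le b(2+3b)\,\mathrm{Ent}(\mathcal F_K,c_b\epsilon)$. Apply Theorem 1 with $U=1$, $\delta=\frac12$, and $\epsilon$ reduced by a constant factor. ∎

For the periodic Gaussian kernel with uniform inputs, $\mu_j=\exp(-\Theta(j^{2/d}))$. Both sums in Lemma 7 then have order $\ln^{1+d/2}(1/\epsilon)$. Theorem 1 and Proposition 6 give the second row of the table in Section 1.

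## 5 A Near-Linear Time Algorithm for Super Teaching

Theorem 1 loses logarithms and gives no efficient teacher. We now remove both drawbacks for Sobolev kernels.

Let $\mathbb X$ be the torus $[0,1)^d$, and let $p_{\mathbb X}$ have a density between $a$ and $1/a$. For $\alpha>d/2$ let
$$K(x,x')=K(x-x')\propto\sum_{\omega\in\mathbb Z^d}(1+|\omega|^2)^{-\alpha}e^{2\pi i\omega\cdot(x-x')},\qquad K(0)=1.$$
We count real arithmetic operations. Each residual, rejection probability and Fourier coefficient of $f^*$ is available at unit cost. Constants in this section depend on $a,d,\alpha,s$.

**Theorem 8.** *Assume (A1) and (A2). Let $0<s<2\alpha$, and let $f^*$ lie in the unit ball of the periodic Hölder space $C^s$. Let $\lambda=\lambda_0n^{1-(2\alpha-s)/d}$ for a suitable constant $\lambda_0>0$. There is a randomized teacher using $O(n\log n)$ operations such that for all $\delta\in(0,1)$ and $n\ge N(\delta)$,*
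$$\mathbf P\big[R(A(B(S)))\le C\delta^{-1/2}n^{-s/d}\big]>1-\delta.$$
*Under Gaussian noise of fixed variance, no learner is $(n,cn^{-s/d})$-teachable on this ball.*

The teacher cuts the domain into cubes, which typically hold a bounded number of items. In each cube she matches finitely many moments, and passes the leftover error to a neighboring cube. One larger cube absorbs the final error.

Fix $r=\lceil2\alpha\rceil+2$. Let $\Pi$ be the polynomials of degree below $r$, and let $\psi(x)\in\mathbb R^D$ list their monomials. The first lemma solves the problem within one cube.

**Lemma 9.** *Fix $p>0$. Let $(x_i,\xi_i)$, $i\le m$, be $iid$ uniform on $[0,1]^d\times[-1,1]$, where $N/2\le m\le2N$. There are a constant $c_1>0$ and a test of cost $O(N)$ that is passed with probability at least $1-Ce^{-c\sqrt N}$. If it is passed, then for every $t\in\mathbb R^D$ with $|t|\le c_1N$ one can find, at cost $O(N)$, a subset $T$ with*
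$$\Big|\sum_T\xi_i\psi(x_i)-t\Big|\le N^{-p},\qquad\sum_T\psi(x_i)\psi(x_i)^\top\succeq c_1N\,I.$$

The second lemma collects standard Fourier estimates. Convolution is with respect to Lebesgue measure, distances are on the torus, and $3Q$ is the cube concentric with $Q$ and three times as wide.

**Lemma 10.** *(i) There is a trigonometric polynomial $u$ with $O(n)$ frequencies such that*
$$\|K*u-f^*\|_\infty\le Cn^{-s/d},\qquad\|u\|_\infty\le Cn^{(2\alpha-s)/d}.$$
*(ii) Let $Q$ be a cube of side $h\le1$. Let $\mu$ be a signed measure on $3Q$, of total variation $|\mu|$, that annihilates $\Pi$. Then*
$$|K*\mu(x)|\le C|\mu|\,h^{2\alpha-d}\big(1+\mathrm{dist}(x,Q)/h\big)^{-d-1}.$$

Both lemmas are proved in the supplemental material.

**Proof of Theorem 8.** Disjoint bumps and the Varshamov–Gilbert bound show that the Hölder ball has entropy at least $c\epsilon^{-d/s}$ [11]. Proposition 6 then gives the lower bound.

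For the upper bound, rejection sampling yields $\lfloor a^2n\rfloor$ $iid$ uniform pairs $(x_i,\xi_i)$, except with exponentially small probability. We rename their number $n$, which changes $\lambda_0$ by a bounded factor. Put $v=\lambda u$ with $u$ from Lemma 10, so that $\|v\|_\infty\le C\lambda_0n$. Set
$$q=\frac{4r}d,\qquad\eta=\min\Big\{\frac1{q+1},\frac s{2\alpha}\Big\},\qquad p=\frac rd+\frac r\eta.$$

*Step 1: the partition.* For a dyadic cube $Q$ of side $h_Q$, let $N_Q=nh_Q^d$, and let $\psi_Q$ be $\psi$ rescaled to $Q$. *Cells* are the smallest dyadic cubes with $N_Q\ge\kappa$, where $\kappa\ge1$ is a constant chosen below. *Top cubes* are the smallest with $N_Q\ge n^\eta$.

Call $Q$ *good* if it holds between $N_Q/2$ and $2N_Q$ items and they pass the test of Lemma 9. A cube fails to be good with probability at most $Ce^{-c\sqrt{N_Q}}$. So the event $E$ that all top cubes are good has probability tending to one. Outside $E$ the teacher returns $S$.

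Pick a top cube $Q_*$ uniformly at random. Starting from the top cubes, split a cube whenever it is larger than a cell, differs from $Q_*$, and has all $2^d$ of its dyadic subcubes good. Call the resulting cubes *leaves*. On $E$ all leaves are good.

A leaf that is not a cell either equals $Q_*$ or has a subcube that is not good. A given top cube equals $Q_*$ with probability $N_Q/n\le CN_Q^{-q}$. Hence every cube satisfies
$$\mathbf P[E\text{ holds and }Q\text{ is a leaf}]\le CN_Q^{-q}.\tag{7}$$
For cells this is trivial, since $N_Q$ is bounded.

*Step 2: the selection.* Join two leaves if they touch in $[0,1]^d$, and take a spanning tree rooted at $Q_*$. Process each leaf after its children in this tree. Each processed leaf $Q'$ passes on a signed measure $\rho_{Q'}$ with $|\rho_{Q'}|\le C_1$, supported in a cell of $Q'$ that touches its parent. The constant $C_1$ will not depend on $\kappa$.

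At a leaf $Q$, let $\rho_Q^{\rm in}$ be the sum of the incoming measures. They lie in distinct cells of $3Q$, so $|\rho_Q^{\rm in}|\le3^dC_1N_Q/\kappa$. Therefore
$$t=\int_Q\psi_Q\,v\,dx-\int\psi_Q\,d\rho_Q^{\rm in}\qquad\text{satisfies}\qquad|t|\le C(\lambda_0+1/\kappa)N_Q.$$
Fix $\lambda_0$ small and $\kappa$ large so that $|t|\le c_1N_Q$. Select $T_Q$ by Lemma 9.

Take a cell of $Q$ that touches its parent, or any cell if $Q=Q_*$. In it, take the rescaled copy of a fixed set of $D$ interpolation nodes for $\Pi$. Let $\rho_Q$ be the measure on these nodes for which
$$\mu_Q=\sum_{T_Q}\xi_i\delta_{x_i}-v\mathbf 1_Q\,dx+\rho_Q^{\rm in}-\rho_Q$$
annihilates $\Pi$. The side of $Q$ is at most $N_Q^{1/d}$ times that of a cell. So a polynomial in $\Pi$ bounded by $1$ on the nodes has coefficients at most $CN_Q^{r/d}$ in the basis $\psi_Q$. It follows that $|\rho_Q|\le C_1N_Q^{r/d-p}\le C_1$, as required. At the root, $|\rho_{Q_*}|\le C_1n^{-r}$.

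The teacher outputs $T=\bigcup_QT_Q$. The passed measures telescope:
$$\sum_T\xi_i\delta_{x_i}-v\,dx=\sum_Q\mu_Q+\rho_{Q_*}.\tag{8}$$
Each $\mu_Q$ is supported in $3Q$ and has $|\mu_Q|\le CN_Q$.

The tests cost $O(n)$ on each of $O(\log n)$ levels. The moments of $v$ on all cells are obtained from $D$ fast Fourier transforms. The remaining work is $O(n)$.

*Step 3: $g_T$ is close to $f^*$.* Define $G=0$ outside $E$, and on $E$ let
$$G(x)=\sum_{\text{leaves }Q}h_Q^{2\alpha}\big(1+\mathrm{dist}(x,Q)/h_Q\big)^{-d-1}.$$
Convolve (8) with $K$ and divide by $\lambda$. On $E$, Lemma 10 gives
$$|g_T-f^*|\le Cn^{-s/d}\big(1+n^{2\alpha/d}G\big).$$
The distance factors have a bounded sum over the cubes of any one level. By Minkowski's inequality and (7), for each fixed $x$,
$$\big(\mathbf E\,G(x)^4\big)^{1/4}\le Cn^{-2\alpha/d}\sum_{\text{levels}}N_Q^{(2\alpha-r)/d}\le Cn^{-2\alpha/d}.$$
Within a cell, $G$ varies by at most a constant factor. There are at most $n$ cells, and the number of items in each has a bounded second moment. Applying Cauchy–Schwarz cell by cell, we obtain
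$$\mathbf E\Big[\mathbf 1_E\Big(\int(g_T-f^*)^2dx+\frac1n\sum_{i\le n}(g_T-f^*)(x_i)^2\Big)\Big]\le Cn^{-2s/d}.\tag{9}$$

*Step 4: $A(T)$ is close to $g_T$.* Let $e=A(T)-g_T$. The Bramble–Hilbert lemma [10] and Sobolev embedding give, on each leaf, a polynomial $\pi\in\Pi$ with
$$\sup_Q|e-\pi|\le Ch_Q^{\alpha-d/2}|e|_{H^\alpha(Q)}.$$
For fractional $\alpha$ we use the Slobodeckij seminorm. In all cases $\sum_Q|e|^2_{H^\alpha(Q)}\le C\|e\|_K^2$.

The matrix bound in Lemma 9 gives $\int_Q\pi^2\le\frac Cn\sum_{T_Q}\pi(x_i)^2$. Since $|T_Q|\le2N_Q$, it follows that
$$\int_Qe^2\le\frac Cn\sum_{T_Q}e(x_i)^2+Ch_Q^{2\alpha}|e|^2_{H^\alpha(Q)}.$$
By the choice of $\eta$, every leaf has $h_Q^{2\alpha}\le Cn^{-2\alpha(1-\eta)/d}\le C\lambda/n$. Summing over leaves and using Lemma 2,
$$\int e^2\le\frac Cn\Big(\sum_Te(x_i)^2+\lambda\|e\|_K^2\Big)\le\frac Cn\sum_T(g_T-f^*)(x_i)^2.$$
With (9) and the upper bound on the input density, this gives $\mathbf E[\mathbf 1_ER(A(T))^2]\le Cn^{-2s/d}$. Markov's inequality completes the proof. ∎

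## 6 Related Work

The closest work is on super teaching itself. After [1], Barak-Pelleg, Berend and Kontorovich [2] and Barak-Pelleg and Berend [3] treated broad families of distributions, growing subsets, smooth functions of a mean, and the median. These results concern a scalar parameter. To our knowledge, ours are the first super-teaching guarantees for nonparametric learners.

Other forms of teaching give the teacher different powers or goals. Hanneke, Moran, Shlimovich and Yehudayoff [15] select few items so as to compete with training on the whole population. Liu and Zhu [16] synthesize teaching sets from the learner's optimality conditions, which are also the starting point of Lemma 2. Nonparametric iterative teaching [17] supplies examples sequentially to a gradient learner.

Noiseless regression provides the natural benchmark. Krieg and Sonnleitner [20] show that exact values at random points give optimal rates for Sobolev functions. Bach [18] and Long, Peng and Wu [19] analyze weighted kernel quadrature and noiseless kernel regression through degrees of freedom. We reach rates of this kind from noisy labels, by deletion alone.

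Our tools have several sources. Random subset sums in finite dimension are studied in [6, 21]. The containment theorem behind Lemma 3 is due to [7]; our part is the spread law of Lemma 4. Lemma 9 combines rounding in the style of Beck and Fiala [13] with the differencing method of Karmarkar and Karp [12], which [21] extended to vectors. Passing errors between neighbors is the idea of Sigma-Delta quantization [14]. Kernel thinning [22] and the thinning of Smirnov and Vershynin [23] also discard points to create cancellation, with the aim of approximating a distribution.

## 7 Discussions and Conclusion

Deletion alone lets a teacher use a standard kernel learner as a nearly optimal decoder, and for Sobolev kernels as a rate-optimal one. Two examples show that our main assumptions cannot simply be removed.

**Example 1 (Binary labels).** Let $K\equiv1$, use the squared loss, and let $y$ be Bernoulli with constant mean $f^*\in[0,1]$. Here $H(\epsilon)=\ln(1+1/\epsilon)$. The output $A(T)$ is the number of ones divided by $|T|+\lambda$, so it has at most $(n+1)^2$ possible values. Some $f^*$ is at distance $\Omega(n^{-2})$ from all of them. Hence Theorem 1 fails without (A2).

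**Example 2 (A rare input).** Let $\mathbb X=\{0,1\}$, $K(x,x')=\mathbf 1[x=x']$, $p_{\mathbb X}(1)=n^{-2}$ and $f^*=K1$. With probability at least $1-1/n$ the input $1$ does not occur, and then every subset has risk at least $n^{-3}$. Yet $\sum_j\ln(1+\mu_j/\epsilon)\le2\ln(1+1/\epsilon)$. So the supremum over $x$ in Definition 1 cannot be replaced by an average.

Three questions remain open. The first is how much of the factor $\ln^3n$ in Theorem 1 is necessary. The second is which other kernels admit an efficient optimal teacher, since our algorithm relies on locality and its constants grow quickly with $d$. The third is whether least squares over a general convex class can be taught at its entropy rate. Lemma 2 uses the quadratic penalty, and we do not know a replacement for it.

## References

[1] Y. Ma, R. Nowak, P. Rigollet, X. Zhang, X. Zhu. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.

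[2] D. Barak-Pelleg, D. Berend, A. Kontorovich. Super-teaching in machine learning. *CSCML*, 2024.

[3] D. Barak-Pelleg, D. Berend. Power and limits of subset selection in statistical estimation. arXiv:2607.03391, 2026.

[4] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[5] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[6] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms*, 1998.

[7] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 2021.

[8] M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 2007.

[9] R. Vitale. Expected absolute random determinants and zonoids. *Ann. Appl. Probab.*, 1991.

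[10] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

[11] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] N. Karmarkar, R. Karp. The differencing method of set partitioning. Technical report, UC Berkeley, 1982.

[13] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

[14] I. Daubechies, R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.*, 2003.

[15] S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. *COLT*, 2025.

[16] J. Liu, X. Zhu. The teaching dimension of linear learners. *JMLR*, 2016.

[17] C. Zhang, X. Cao, W. Liu, I. Tsang, J. Kwok. Nonparametric iterative machine teaching. *ICML*, 2023.

[18] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

[19] J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718, 2024.

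[20] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275, 2020.

[21] P. Turner, R. Meka, P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.

[22] R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.

[23] G. Smirnov, R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.

[24] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.

## Supplemental Material

**Proof of Lemma 9.** We may assume $N$ is large, since otherwise the test can be declared failed. Write $z_i=\xi_i\psi(x_i)$. These vectors are bounded and centered, with positive definite covariance. The first half of the items will give error $O(1)$, and the second half will correct that error.

*Coarse selection.* On the first half, test whether
$$\Gamma=\sum z_iz_i^\top\succeq c_2N\,I\qquad\text{and}\qquad\Big|\sum z_i\Big|\le c_1N,$$
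where $c_2$ is a small constant and $c_1$ is much smaller. By Hoeffding's inequality this fails with probability at most $Ce^{-cN}$. If it holds, the weights
$$w_i=\tfrac12+z_i^\top\Gamma^{-1}\Big(t-\tfrac12\sum_jz_j\Big)$$
lie in $[\frac14,\frac34]$ and satisfy $\sum w_iz_i=t$.

While more than $D+D^2$ weights are fractional, take $D+D^2+1$ of them. Move these along a nonzero direction that preserves $\sum w_iz_i$ and $\sum w_iz_iz_i^\top$, until one reaches $0$ or $1$. Each move costs $O(1)$ and fixes a weight.

Keep the items whose final weight is $1$. Their sum differs from $t$ by at most a constant $C_2$. Since $\psi(x_i)\psi(x_i)^\top\succeq z_iz_i^\top$, they also satisfy
$$\sum\psi(x_i)\psi(x_i)^\top\succeq\Gamma/4-CI\succeq c_1N\,I.$$

*Fine selection.* Let $\Psi$ be the matrix whose columns are the values of $\psi$ at $D$ uniform points. It is almost surely invertible. Fix $\vartheta>0$ such that
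$$\Psi[-1,1]^D\supset[-\vartheta,\vartheta]^D\tag{10}$$
holds with positive probability. Divide the second half into $\lceil C_2/\vartheta\rceil$ batches of equal size, up to rounding. Each batch will handle an equal share of the coarse error. It suffices to show that its subset sums approximate every point of $[-\vartheta,\vartheta]^D$ to within $O(N^{-p-1})$.

Let $M$ be the least even integer above $N^{1/(2D)}$. Put
$$\vartheta_l=\vartheta(2M)^{-l},\qquad W_l=[-\vartheta_l,\vartheta_l]^D,\qquad L=\lceil2D(p+1)\rceil.$$
For each $l<L$ we build a list of $\Theta(N)$ disjoint blocks of items whose sums are $iid$ uniform on $W_l$.

For $l=0$, form groups of $D$ items. Accept a group if its inputs satisfy (10) and its sum $\Psi\xi$ lies in $W_0$. Given the inputs, an accepted sum is uniform on $W_0$. Groups are accepted independently with constant probability.

Given list $l$, split it in two.

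- From the first part, store one block, called a *digit*, in each of the $(4M)^D$ subcubes of $W_l$ of side $\vartheta_{l+1}$.
- For the second part, cut $W_l$ into $M^D$ subcubes. Pair the blocks in each subcube, in list order, with the blocks in its mirror image through the origin.

Given the subcube memberships, the pair sums are independent. Each has the form $(\vartheta_l/M)(Y+Y')$, with $Y,Y'$ independent and uniform on $[-1,1]^D$. Accept the pair if both $Y$ and $Y+Y'$ lie in $[-\frac12,\frac12]^D$. This has probability $4^{-D}$, and an accepted sum is uniform on $W_{l+1}$. The accepted unions form list $l+1$.

There are $O(\sqrt N)$ subcubes at each level, and each expects $\Omega(\sqrt N)$ blocks. The test requires every occupancy count and every acceptance count to be at least half its conditional expectation. Since $L$ is constant, Chernoff's bound shows that it fails with probability at most $Ce^{-c\sqrt N}$. The construction costs $O(N)$ and does not depend on $t$.

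Given a point of $W_0$, subtract the level-0 digit of its subcube. The remainder lies in $W_1$. Continue through all $L$ levels. The chosen digits are disjoint, because later lists use only the second part of earlier ones. The final remainder lies in $W_L$, and $\vartheta_L\le\vartheta N^{-p-1}$. ∎

**Proof of Lemma 10.** Let $\chi$ be a smooth radial function equal to $1$ on the unit ball and $0$ outside the ball of radius $2$. Let $\Delta_0$ be the Fourier multiplier $\chi(\omega)$, and for $l\ge1$ let $\Delta_l$ be the multiplier $\chi(2^{-l}\omega)-\chi(2^{1-l}\omega)$.

For real $\beta$, let $F_{l,\beta}$ be the convolution kernel of $(1+|\omega|^2)^\beta\Delta_l$. Rescaling, integration by parts and Poisson summation give, for every multi-index $\gamma$,
$$|\partial^\gamma F_{l,\beta}(z)|\le C2^{l(d+|\gamma|+2\beta)}\big(1+2^l\,\mathrm{dist}(z,0)\big)^{-d-1}.\tag{11}$$

(i) Hölder smoothness gives $\|\Delta_lf^*\|_\infty\le C2^{-ls}$. Choose $J$ with $2^J\asymp n^{1/d}$, and define $u$ by $K*u=\sum_{l\le J}\Delta_lf^*$. Summing over $l>J$ gives the first bound.

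The function $\Delta_lf^*$ is unchanged by $\Delta_{l-1}+\Delta_l+\Delta_{l+1}$, where $\Delta_{-1}=0$. By (11), $\|F_{l,\alpha}\|_{L^1}\le C2^{2\alpha l}$. Hence
$$\|u\|_\infty\le C\sum_{l\le J}2^{l(2\alpha-s)}\le Cn^{(2\alpha-s)/d}.$$

(ii) Up to a constant factor, $K=\sum_lF_{l,-\alpha}$. Let $t=\mathrm{dist}(x,Q)$.

Suppose $2^lh\le1$. Subtract from $F_{l,-\alpha}(x-\cdot)$ its Taylor polynomial of degree $r-1$ at the center of $Q$, which $\mu$ annihilates. By (11) and the inequality $1+2^lt\ge2^lh(1+t/h)$,
$$|F_{l,-\alpha}*\mu(x)|\le C|\mu|\,h^r2^{l(d+r-2\alpha)}(1+2^lt)^{-d-1}\le C|\mu|\,h^{2\alpha-d}(2^lh)^{r-2\alpha-1}(1+t/h)^{-d-1}.$$

If $2^lh>1$, then (11) directly gives
$$|F_{l,-\alpha}*\mu(x)|\le C|\mu|\,2^{l(d-2\alpha)}(1+t/h)^{-d-1}.$$

Since $r>2\alpha+1$ and $2\alpha>d$, both geometric series sum to the stated bound. ∎
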